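\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb}
\usepackage[leqno]{amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\avg}{\mathrm{avg}}

\title{A Short Proof for Optimal Periodic Scheduling\\ of a Single Uncapacitated Lock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single lock with unlimited capacity and unit lockage time serves $k$ periodic streams of vessels, which arrive at integer times. Let $\Lambda$ be the least common multiple of their periodicities. The main theorem of Golak, Grigoriev, van Lent and van der Zanden states that a dynamic program finds a periodic schedule of minimum long-run average waiting time in $O(k\Lambda)$ time.

We give a short, self-contained proof that the problem can be solved in this time, by a schedule of period at most $6\Lambda$. We write a schedule as the binary word of lock positions. Once double waits are removed, the cost of a time step can be read off four consecutive letters, and optimality follows from one inequality about finite walks.

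The original dynamic program needs a correction: it searches only schedules that repeat after $8\Lambda$ steps, and we give an instance in which none of these is optimal. A separate argument shows that one of the periods $\Lambda$, $2\Lambda$, $3\Lambda$ is always optimal, and that the horizon $m\Lambda$ works for all instances exactly when $6$ divides $m$.
\end{abstract}

\section{Introduction}

Locks are bottlenecks of inland waterways, and a timetable that repeats is convenient for operators and skippers alike. Golak, Grigoriev, van Lent and van der Zanden~\cite{golak} introduced the \emph{periodic lock scheduling problem} to study such timetables. One lock of unlimited capacity serves $k$ periodic streams of vessels in discrete time, each lockage takes one step, and the long-run average waiting time is to be minimized.

Their main theorem, the exact solution for arbitrarily many streams~\cite[Theorem~11]{golak}, states that a dynamic program with horizon $T=8\Lambda$ solves the problem in $O(kT)$ time. Here $\Lambda$ is the least common multiple of the periodicities. This theorem is our subject. We do not revisit their results on fitting streams to data, on two streams, or on approximation.

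\paragraph{Related Literature.}
For a finite list of vessels, Passchyn et al.~\cite{passchyn} minimize the total waiting time at a lock by dynamic programming. Over an infinite horizon, the existence of optimal cyclic schedules was shown for machine maintenance by Anily, Glass and Hassin~\cite{anily}, and for a general service model by Kla\v{s}ka et al.~\cite{klaska}. The classical tool for such questions is the cycle of minimum mean weight; see Karp~\cite{karp}. Representing words by walks on their overlapping subwords goes back to de Bruijn~\cite{debruijn}. Similar reasoning gives periodic ground states for spin chains with interactions of finite range~\cite{bundaru}.

The closest work is~\cite{golak} itself, which contains the only earlier argument for the theorem that we know. It starts from an optimal infinite schedule and removes consecutive waits. It then cuts the schedule into windows, selects a piece that recurs in a positive proportion of them, and considers deleting infinitely many copies of that piece. Finally, it sets up a dynamic program with two wait counters, which charges each batch of vessels when it is served. We take from~\cite{golak} the removal of consecutive waits and the plan of a dynamic program with a constant number of states per step that remembers its initial state. Everything we use is proved below.

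\paragraph{Our Results.}
Theorem~\ref{thm:main} solves the periodic lock scheduling problem, in the full generality of~\cite{golak}, in $O(k\Lambda)$ time. The schedule has period at most $6\Lambda$ and is optimal among all feasible schedules, periodic or not. Two changes shorten the proof.

First, we record the positions of the lock instead of its actions. Every binary word is then a feasible schedule, a double wait is removed by flipping one letter, and afterwards the cost of a step is read off four letters. This replaces the feasibility checks, the counters and the batch costs. Second, we bound the cost of every finite walk from below by the standard removal of cycles. This replaces the density argument, and the existence of an optimal schedule becomes a conclusion instead of a starting point. The same graph gives both the lower bound and the algorithm.

Our algorithm compares the six lengths $\Lambda,\dots,6\Lambda$, whereas Algorithm~2 of~\cite{golak} uses the single length $8\Lambda$. Some change is unavoidable, because the theorem is false as a statement about that particular horizon. Lemma~7 of~\cite{golak} provides a period of \emph{at most} $8\Lambda$, but the algorithm needs one that \emph{divides} $8\Lambda$. Theorem~\ref{thm:horizon} shows that the single horizon $m\Lambda$ is valid for all instances if and only if $6$ divides $m$. The proof of Theorem~\ref{thm:main} does not depend on this.

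\medskip
Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:horizon} settles the choice of a single horizon, and Section~\ref{sec:conclusions} lists open questions.

\paragraph{Preliminaries.}
A sequence has \emph{period} $P$ if shifting it by $P$ leaves it unchanged; $P$ need not be minimal. A word \emph{contains} another word if the latter occurs in it as a block of consecutive letters. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. The \emph{length} of a walk in a digraph is its number of arcs, and its \emph{mean} is its weight divided by its length. Closed walks have positive length, and a \emph{cycle} is a closed walk with no repeated vertex apart from its two ends. Running times count arithmetic operations, as in~\cite[Theorem~11]{golak}.

\section{Computing an optimal periodic schedule}\label{sec:main}

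We recall the model in Section~\ref{sec:def}, reduce it to closed walks in Section~\ref{sec:structure}, and find the best closed walk in Section~\ref{sec:alg}.

\subsection{Problem definition}\label{sec:def}

The lock has two sides, $D$ and $U$, and $\bar\delta$ denotes the side opposite to $\delta$. Stream $i\in\{1,\dots,k\}$ has a side $\delta_i$, an integer periodicity $\lambda_i\ge1$ and an integer offset $1\le\mu_i\le\lambda_i$. The number of vessels arriving on side $\delta$ in step $t$ is
\[
a_\delta(t)=\bigl|\{i : \delta_i=\delta,\ t\equiv\mu_i \pmod{\lambda_i}\}\bigr|,
\]
which depends on $t$ only modulo $\Lambda=\lcm(\lambda_1,\dots,\lambda_k)$.

A \emph{schedule} chooses an action $\sigma(t)\in\{D,U,W\}$ for each step $t\ge1$. The action $\delta\in\{D,U\}$ is a \emph{lockage}: it serves all vessels on side $\delta$ and moves the lock from $\delta$ to $\bar\delta$. The action $W$ is a \emph{wait}. A schedule is \emph{feasible} if its lockages alternate between $D$ and $U$; the initial side of the lock is free. The queues are given by $n_\delta(0)=0$ and
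\[
n_\delta(t)=\begin{cases}0&\text{if }\sigma(t)=\delta,\\ n_\delta(t-1)+a_\delta(t)&\text{otherwise.}\end{cases}
\]
Step $t$ costs $C_\sigma(t)=n_D(t)+n_U(t)$, and the \emph{long-run average waiting time} is
\[
C_{\avg,\sigma}=\liminf_{N\to\infty}\frac1N\sum_{t=1}^N C_\sigma(t).
\]
The task is to find a periodic feasible schedule that minimizes $C_{\avg,\sigma}$ over all feasible schedules. The definition in~\cite{golak} uses a limit. The lower limit only admits more competitors, and the limit exists for the schedule that we construct.

\subsection{Characterizing optimal solutions}\label{sec:structure}

Let $x_t\in\{D,U\}$ be the side of the lock after step $t$, with $x_0$ the initial side. Step $t$ is the lockage $\delta$ if $x_{t-1}x_t=\delta\bar\delta$, and a wait if $x_{t-1}=x_t$. Every feasible schedule comes from a word $x=x_0x_1x_2\cdots$ in this way, and every infinite word over $\{D,U\}$ gives a feasible schedule. We write $C_x$ for its cost. The definition of the queues says that
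\begin{equation}\label{eq:cost}
C_x(t)=\sum_{\delta\in\{D,U\}}\ \sum_{s=1}^{t}a_\delta(s)\,\bigl[\,x_{s-1}\cdots x_t\text{ does not contain }\delta\bar\delta\,\bigr].
\end{equation}
A word or its schedule is \emph{single-wait} if no two consecutive steps are waits, that is, if the word contains neither $DDD$ nor $UUU$. The first lemma is the exchange behind~\cite[Lemma~6]{golak}, applied to an arbitrary schedule.

\begin{lemma}\label{lem:flip}
For every infinite word $x$ there is a single-wait word $x'$ with $C_{x'}(t)\le C_x(t)$ for all $t$.
\end{lemma}
\begin{proof}
For $t=1,2,\dots$ in turn, flip $x_t$ if currently $x_{t-1}=x_t=x_{t+1}$. A flip turns the waits in steps $t$ and $t+1$ into lockages and changes no other action. The resulting word is therefore single-wait and retains every lockage of $x$, so no term of~\eqref{eq:cost} increases.
\end{proof}

For a word $y_0y_1y_2y_3$ of four letters, put
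\[
w_t(y_0y_1y_2y_3)=\sum_{\delta\in\{D,U\}}\ \sum_{j=0}^{2}a_\delta(t-2+j)\,\bigl[\,y_j\cdots y_3\text{ does not contain }\delta\bar\delta\,\bigr].
\]
This number is non-negative and depends on $t$ only modulo $\Lambda$.

\begin{lemma}\label{lem:local}
If $x$ is single-wait, then $C_x(t)=w_t(x_{t-3}x_{t-2}x_{t-1}x_t)$ for all $t\ge3$.
\end{lemma}
\begin{proof}
A word that does not contain $\delta\bar\delta$ has the form $\bar\delta\cdots\bar\delta\,\delta\cdots\delta$. If it is single-wait, it has at most four letters. Hence only the terms with $s\ge t-2$ contribute to~\eqref{eq:cost}.
\end{proof}

Let $V$ be the set of the six three-letter words other than $DDD$ and $UUU$. We define a digraph $G$ on the $6\Lambda$ vertices $(t,v)$, where $v\in V$ and the \emph{layer} $t$ is taken modulo $\Lambda$. For every $t$ and every single-wait word $y_0y_1y_2y_3$, it has the arc
\[
(t-1,\,y_0y_1y_2)\longrightarrow(t,\,y_1y_2y_3)\qquad\text{of weight }w_t(y_0y_1y_2y_3).
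\]
Every closed walk meets layer $0$, and its length is a multiple of $\Lambda$. Let $\rho\ge 0$ be the least mean of a closed walk of length at most $6\Lambda$. Such walks exist, since $DUDU\cdots$ gives one of length $2\Lambda$.

To turn a closed walk into a schedule, start it in layer $0$, repeat it forever, and let $x_t$ be the last letter of the vertex reached after $t$ arcs.

\begin{lemma}\label{lem:walk}
A closed walk of length $\ell$ and mean $\rho$ gives a single-wait schedule of period $\ell$ whose average cost converges to $\rho$. Every feasible schedule $\sigma$ satisfies $C_{\avg,\sigma}\ge\rho$.
\end{lemma}
\begin{proof}
The word $x$ of the closed walk is single-wait and has period $\ell$. By Lemma~\ref{lem:local}, the $t$-th arc traversed has weight $C_x(t)$ for $t\ge3$. This proves the first statement.

For the second, take any walk of length $L$. As long as it has more than $6\Lambda$ arcs, two of its first $6\Lambda+1$ vertices coincide, and we delete the closed walk between them. Each deleted walk has mean at least $\rho$, and at most $6\Lambda$ arcs remain. So the original walk has weight at least $\rho(L-6\Lambda)$.

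By Lemma~\ref{lem:flip}, we may assume that $\sigma$ comes from a single-wait word $x$. The vertices $(t,x_{t-2}x_{t-1}x_t)$ for $2\le t\le N$ form a walk of length $N-2$, so Lemma~\ref{lem:local} gives
\[
\sum_{t=1}^N C_x(t)\ \ge\ \rho\,(N-2-6\Lambda).
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

\subsection{Algorithm}\label{sec:alg}

For $u,v\in V$, set $F(0,u,v)=0$ if $u=v$ and $F(0,u,v)=\infty$ otherwise. For $t=1,\dots,6\Lambda$ and all $u,\,y_1y_2y_3\in V$, compute
\begin{equation}\label{eq:rec}
F(t,u,y_1y_2y_3)=\min_{y_0\,:\,y_0y_1y_2\in V}\bigl\{F(t-1,u,y_0y_1y_2)+w_t(y_0y_1y_2y_3)\bigr\}.
\end{equation}
Then find a pair $(m,u)$ that attains
\begin{equation}\label{eq:out}
\min_{1\le m\le6,\ u\in V}\ \frac{F(m\Lambda,u,u)}{m\Lambda}.
\end{equation}
Trace back the minimizers in~\eqref{eq:rec} to obtain a closed walk, and output one period of its schedule. Call this procedure Algorithm~A.

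\begin{theorem}\label{thm:main}
Algorithm~A solves the periodic lock scheduling problem in $O(k\Lambda)$ time. The optimal schedule it returns is single-wait and has period at most $6\Lambda$.
\end{theorem}
\begin{proof}
\emph{Time complexity.} Tabulating $a_D$ and $a_U$ modulo $\Lambda$ takes $O(k\Lambda)$ time. After that, each of the $O(\Lambda)$ entries of $F$ takes constant time, and the traceback takes $O(\Lambda)$ time.

\medskip\noindent
\emph{Correctness.} By induction on $t$, the entry $F(t,u,v)$ is the least weight of a walk of length $t$ from $(0,u)$ to $(t,v)$. Every closed walk can be started in layer $0$ and has length divisible by $\Lambda$, so~\eqref{eq:out} equals $\rho$. The theorem now follows from Lemma~\ref{lem:walk}.
\end{proof}

\section{Choosing a single horizon}\label{sec:horizon}

The proof of the main theorem is complete. We now ask when it suffices, as in~\cite{golak}, to optimize over the schedules of one period $T=m\Lambda$, with $m$ independent of the instance. Section~\ref{sec:example} rules out $m=8$, and Section~\ref{sec:three} determines all valid $m$.

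\subsection{A counterexample to the horizon \texorpdfstring{$8\Lambda$}{8 Lambda}}\label{sec:example}

Consider ten streams of periodicity $4$, so that $\Lambda=4$. On side $D$, four streams have offset $1$ and one has offset $2$. On side $U$, four have offset $3$ and one has offset $4$.

\begin{lemma}\label{lem:example}
The optimal long-run average waiting time of this instance is $7/6$.
\end{lemma}
\begin{proof}
Let \emph{group} $j$ consist of the four vessels arriving in step $2j-1$ and the single vessel arriving in step $2j$. They arrive on the same side, and consecutive groups arrive on opposite sides. The cost of a group is the total waiting time of its vessels. Under the schedule that repeats the twelve actions
\[
D\,W\,U\,D\,U\,D\,U\,W\,D\,U\,D\,U,
\]
the groups cost $2,1,4,2,1,4,\dots$, which gives the average $14/12=7/6$ per step.

For the lower bound, Theorem~\ref{thm:main} lets us restrict attention to periodic schedules. Call group $j$ \emph{prompt} if its side is served in step $2j-1$. A group that is not prompt costs at least $4$. Suppose that group $j$, on side $\delta$, is prompt. Then $\sigma(2j)\ne\delta$, so its last vessel waits at least one step. If group $j+1$ is also prompt, then $\sigma(2j+1)=\bar\delta$, and this vessel waits at least two steps. If group $j+2$ is prompt as well, then $\sigma(2j+3)=\delta$ forces $\sigma(2j+2)\neq\delta$, and it waits at least three.

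If all groups are prompt, each therefore costs at least $3$. Otherwise, split the groups into runs, each consisting of $r\ge0$ prompt groups followed by one that is not prompt. A run costs at least $4$ if $r=0$, at least $5$ if $r=1$, and at least $3(r-2)+2+1+4=3r+1$ if $r\ge2$. Each of these bounds is at least $\frac73(r+1)$. The average cost is thus at least $7/3$ per group, or $7/6$ per step.
\end{proof}

Suppose that a feasible schedule has finite average cost and period $m\Lambda$. It serves both sides in every period, so its costs eventually have period $m\Lambda$ too. Hence
\begin{equation}\label{eq:int}
m\Lambda\cdot C_{\avg,\sigma}\in\mathbb Z .
\end{equation}
Since $32\cdot\frac76$ is not an integer, no schedule of period $8\Lambda=32$ is optimal for our instance. In particular, Algorithm~2 of~\cite{golak}, whose output is an integer divided by $8\Lambda$, does not return the optimum.

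\subsection{Characterizing the valid horizons}\label{sec:three}

\begin{lemma}\label{lem:three}
Every instance has an optimal single-wait schedule of period $\Lambda$, $2\Lambda$ or $3\Lambda$.
\end{lemma}
\begin{proof}
In this proof, arrivals and periodic schedules are extended to all $t\in\mathbb Z$. A feasible single-wait schedule whose period is a multiple of $\Lambda$ then corresponds to a closed walk in $G$. The weight of this walk is the total waiting time of the vessels that arrive during one period. Indeed, by the argument of Lemma~\ref{lem:local}, both numbers count the pairs of a vessel and a step after which it is waiting, up to shifts by the period.

Every closed walk splits into cycles, and every cycle has length at most $6\Lambda$ and hence mean at least $\rho$. In particular, there are cycles of mean $\rho$. Among them choose a cycle $K$ whose schedule $\sigma$ has the smallest proportion of waits, and let $m\Lambda$ be its length. By Lemma~\ref{lem:walk}, it suffices to show that $m\le3$. Let $S_t$ be the set of sides on which $\sigma$ waits in steps congruent to $t$ modulo $\Lambda$. We claim that
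\begin{equation}\label{eq:claim}
\delta\in S_t\quad\Longrightarrow\quad\bar\delta\notin S_t\ \text{ and }\ \delta\notin S_{t+1}.
\end{equation}

Suppose that this fails, say for $\delta=D$. Then $\sigma$ waits on side $D$ in some step $s$, and for some $r\equiv s\pmod\Lambda$ it waits (i) on side $U$ in step $r$, or (ii) on side $D$ in step $r+1$. Adding a multiple of $m\Lambda$ to $r$, we may assume that $r\ge s+4$. Choose a multiple $P$ of $m\Lambda$ with $s+P\ge r+4$, and consider the blocks of actions
\[
A=\sigma(s+1)\cdots\sigma(r),\qquad B=\sigma(r+1)\cdots\sigma(s+P).
\]
Their lengths are multiples of $\Lambda$. A wait on side $D$ occurs as $UWD$, and a wait on side $U$ as $DWU$. So $A$ and $B$ have the forms below, and we turn the displayed waits into lockages:
\[
\begin{array}{c|cc|cc}
 & A & B & A' & B'\\ \hline
\text{(i)} & D\cdots DW & U\cdots UW & D\cdots DU & U\cdots UD\\
\text{(ii)} & D\cdots U & WD\cdots UW & D\cdots U & UD\cdots UD
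\end{array}
\]
Each of $A'$ and $B'$ begins and ends with opposite lockages. Repeating each block in both directions from its own position therefore gives two feasible single-wait schedules.

A vessel that arrives during one of the two blocks waits no longer in that block's schedule than in $\sigma$. If $\sigma$ serves it within the block, that lockage is still there. Otherwise, $\sigma$ serves it no earlier than the first step after the block. The new schedule has served it by then, because that step and the one before it are opposite lockages.

The two new closed walks thus have total length $P$, total weight at most $\rho P$, and fewer waits in total than $A$ and $B$. Split them into cycles. All of these must have mean $\rho$, and one has a smaller proportion of waits than $K$. This contradiction proves~\eqref{eq:claim}.

The cycle $K$ visits $m$ distinct vertices $(t,v)$ in each layer $t$. Apart from $DUD$ and $UDU$, the word $v$ is either $\delta\delta\bar\delta$ with $\delta\in S_{t-1}$, or $\bar\delta\delta\delta$ with $\delta\in S_t$. Hence
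\[
m\le2+|S_{t-1}|+|S_t|\qquad\text{for all }t.
\]
Suppose that $m\ge4$. By~\eqref{eq:claim}, each $S_t$ then consists of exactly one side, and this side alternates with $t$. So two successive waits, in steps $s<s'$, are on the same side exactly when $s'-s$ is even. But $s'-s-1$ lockages lie between them, so they are on the same side exactly when $s'-s$ is odd. This contradiction shows that $m\le3$.
\end{proof}

\begin{theorem}\label{thm:horizon}
Let $m$ be a positive integer. Every instance has an optimal schedule of period $m\Lambda$ if and only if $6$ divides $m$. In that case the schedule can be chosen single-wait.
\end{theorem}
\begin{proof}
If $6$ divides $m$, then the schedule of Lemma~\ref{lem:three} has period $m\Lambda$. Conversely, suppose that $m$ works for every instance. By Lemma~\ref{lem:example} and~\eqref{eq:int}, the number $4m\cdot\frac76$ is an integer, so $3$ divides $m$. Next, take a single stream of periodicity $1$. At least one of any two consecutive steps has positive cost, and alternating lockages cost $1/2$ per step, so the optimum is $1/2$. By~\eqref{eq:int} with $\Lambda=1$, the number $m$ is even.
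\end{proof}

Thus the method of~\cite{golak}, which optimizes over the single-wait schedules of period $T$, becomes correct when $T=8\Lambda$ is replaced by $T=6\Lambda$. Its running time remains $O(kT)$. In the same way, one may fix $m=6$ in~\eqref{eq:out}, or else stop the recursion at $3\Lambda$ and compare $m=1,2,3$.

\section{Conclusions}\label{sec:conclusions}

Written in terms of lock positions, periodic lock scheduling is a minimum mean cycle problem on a graph with six vertices per layer. This gives both the existence of an optimal periodic schedule and an $O(k\Lambda)$ algorithm. A period of at most $3\Lambda$ always suffices, and the factor $3$ cannot be lowered.

Since $\Lambda$ can be exponential in the input size, our results do not settle the complexity question raised in~\cite{golak}. They also rely on unlimited capacity. With a bounded chamber a lockage may leave vessels behind, so Lemma~\ref{lem:local} fails. It would be interesting to know how long optimal periods can be in that setting.

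\end{document}
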